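\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{rema}{Remark}
\newtheorem{exam}{Example}

\newcommand{\n}{\mathtt{n}}
\newcommand{\p}{\mathtt{p}}
\newcommand{\an}{\mathtt{a}}
\newcommand{\rt}{\mathtt{r}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
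\newcommand{\cS}{\mathcal{S}}

\title{$\Theta(\ell\,2^{\ell})$ Lift-and-Project Cuts Are Necessary and Sufficient\\ in Disjunctive Benders Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, within a factor of two, the worst-case number of lift-and-project cuts that Benders decomposition needs when its master problem is solved only as a linear program. Fang, Sin, and Byeon proved that finitely many suffice for mixed-binary linear programs. For $\ell$ binary variables, we give an algorithm that adds at most $(\ell-1)2^{\ell}+1$ such cuts, each of which removes an optimal vertex of the current relaxation. The bound is independent of the data and of the numbers of continuous variables and subproblems. On every instance, the number of cuts is also at most $\ell$ times the number of branchings of best-bound branch-and-bound. Conversely, we construct instances on which every method of this kind needs $\ell\,2^{\ell-1}$ cuts. The upper bound extends to compact convex subsets of the unit cube, which answers a question of Basu, Conforti, Di Summa, and Jiang when the method may choose among tied optimal solutions.
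\end{abstract}

\section{Introduction}
Benders decomposition (BD) \cite{benders} splits a mixed-integer program into a master problem, which holds the integer variables, and linear subproblems, which supply cuts. Fang, Sin, and Byeon \cite{fsb} recently showed that, for mixed-binary programs, disjunctive cuts allow the master to be solved as a linear program (LP) throughout. Their theorem guarantees termination but does not say how many disjunctive cuts are needed. This paper gives matching upper and lower bounds on that number, up to a factor of two.

\subsection{Problem statement}
Consider a mixed-binary linear program with real data, $\ell\ge1$ binary variables, and $N\ge1$ subproblems
\[
f_i(\bx):=\min_{\boldsymbol y}\{\boldsymbol d_i^\top\boldsymbol y: B_i\boldsymbol y\ge \boldsymbol b_i-A_i\bx\},\qquad i\in[N]:=\{1,\dots,N\}.
\]
With $\bz=(\bx,\boldsymbol t)\in\mathbb R^{n_x}\times\mathbb R^N$, its Benders reformulation is
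\begin{equation}
\min\Big\{\varphi(\bz):=\boldsymbol c^\top\bx+\sum_{i\in[N]}t_i\ :\ \bz\in\cP,\ x_j\in\{0,1\},\ \forall j\in[\ell]\Big\}.
\tag{\texttt{BR}}\label{prob:br}
\end{equation}
Here $\cP:=\{(\bx,\boldsymbol t):\bx\in\mathcal X_{LP},\ t_i\ge f_i(\bx),\ \forall i\in[N]\}$, and $\mathcal X_{LP}$ is a polyhedron on which $0\le x_j\le 1$ for $j\in[\ell]$. A point is \emph{integral} if $x_1,\dots,x_\ell\in\{0,1\}$. As in \cite{fsb}, the functions $f_i$ are accessed through a \textsc{typicalOracle}, that is, any routine that separates ordinary Benders cuts.

\begin{assu}\label{assum}
\textnormal{(i)} $\mathcal X_{LP}$ is bounded, every subproblem has a feasible dual, and $\cP\neq\emptyset$. \textnormal{(ii)} BD with the \textsc{typicalOracle} minimizes $\varphi$ over $\cP$, subject to any finite set of further linear constraints, in finitely many iterations.
\end{assu}

\begin{rema}
These are the conditions used in \cite{fsb}, apart from $\cP\ne\emptyset$, which the first LP decides. The classical oracle satisfies (ii). By (i), $\cP$ is a polyhedron on which $\varphi$ has bounded sublevel sets. Hence every nonempty polyhedron contained in $\cP$ has an optimal vertex.
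\end{rema}

A \emph{lift-and-project cut} for a convex set $\cR$, with \emph{index} $j\in[\ell]$, is a linear inequality that is valid for $\cR\cap\{x_j\in\{0,1\}\}$. In a \emph{sequence} of such cuts, each one is derived from the set left by its predecessors. Following \cite{bn}, the sequence is \emph{strong} if each cut is violated by an extreme point of that set that minimizes $\varphi$. Strong sequences are what a cutting-plane method produces when it may choose among tied optimal solutions.

The result that we improve is \cite[Theorem 2]{fsb}: if the normalization of the cut-generating program is linear, then Algorithm 1 of \cite{fsb} solves \eqref{prob:br} in finitely many iterations. Its disjunctive cuts form a strong sequence starting from $\cP$. We ask how short such a sequence can be. Throughout, we count lift-and-project cuts only, and not the Benders cuts that describe $\cP$.

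\subsection{Motivating examples}
For the algorithm of \cite{fsb}, no bound in terms of $\ell$ holds. There are two separate obstacles, and both arise with $\ell=N=1$.

\begin{exam}[Deepest cuts]\label{exam:deep}
Let $\mathcal X_{LP}=[0,1]\times[0,2]$, $\varphi=t-2^{-m-1}x_2$, and
\[
h(u):=\max_{0\le k\le m}2^{-k}(u-2^{-k}),\qquad f(\bx):=\max\{0,\ x_2-1,\ h(x_2)-x_1,\ h(x_2)-1+x_1\}.
\]
The convex hull of the integral points is given by $\bx\in\mathcal X_{LP}$ and $t\ge\max\{0,h(x_2)\}$. Let $k\in[m]$, and suppose that the cuts $t\ge2^{-i}(x_2-2^{-i})$, $1\le i<k$, have been added. Every optimal solution then has $t=0$, $x_2=2^{1-k}$, and $4^{-k}\le x_1\le1-4^{-k}$. Only the $k$th piece of $h$ is active at $2^{1-k}$. The reverse polar normalization in the direction of $t$, which is used in the facility location experiments of \cite{fsb}, therefore returns that piece. Thus $m$ cuts are generated, however ties are broken.
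\end{exam}

\begin{exam}[Ties]\label{exam:ties}
Let $\bw^1,\dots,\bw^m$ be the vertices of a convex polygon, and let $\cQ$ be the convex hull of the midpoints $(\bw^i+\bw^k)/2$, $i\ne k$. Let $\mathcal X_{LP}$ be the convex hull of $\{0,1\}\times\cQ$ and the points $(1/2,\bw^i)$, and let $f=0$ and $\boldsymbol c=\boldsymbol 0$. Each point $(1/2,\bw^i,0)$ is an optimal vertex of $\cP$. The midpoint of any two of them is a convex combination of feasible solutions, so a valid inequality removes at most one. An LP solver that keeps returning these vertices forces $m$ cuts, however the cuts are generated.
\end{exam}

Our algorithm accordingly changes both the cut and the choice among optimal vertices.

\subsection{Related literature}
The convergence proof in \cite{fsb} rests on the specialized lift-and-project algorithm of Balas, Ceria, and Cornu\'ejols \cite{bcc}, which was preceded by work of Jeroslow \cite{jeroslow} on facial disjunctive programs. Finite convergence is also known for general bounded integer variables with multi-term disjunctions organized in a tree \cite{cks}. For integral objectives, it is known for lexicographic cuts \cite{lex} and for Gomory cuts with adaptive tie-breaking \cite{lee}. Engelhardt \cite{engelhardt} treats pure binary programs with cuts that introduce new variables, and obtains a bound that is exponential in the number of feasible solutions.

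If the cuts need not remove optimal solutions, a branch-and-bound tree over binary variables can be turned into a sequence of lift-and-project cuts of no greater size. This is due to Dash \cite{dash} and was extended to convex sets, up to an arbitrarily small loss in the bound, by Basu, Conforti, Di Summa, and Jiang \cite[Theorem 2.1]{bcdj}. For compact convex subsets of the unit cube, the latter authors obtain cutting-plane proofs whose length depends only on the dimension. They leave open whether a cutting-plane \emph{algorithm} can achieve such a bound \cite[Theorem 2.5 and the paragraph after it]{bcdj}. The closest result for strong sequences that we know is that of Bhardwaj and Narayanan \cite{bn}, whose bounds grow linearly with the integrality gap. We return to it in Section~\ref{sec:discussion}.

\subsection{Contributions}
\begin{itemize}[leftmargin=*]
\item \emph{A bound that depends only on the number of binary variables.} We give a disjunctive BD algorithm that solves only LPs, leaves the \textsc{typicalOracle} unchanged, and adds at most $(\ell-1)2^\ell+1$ lift-and-project cuts. Any rule may be used to pick a fractional variable. The number of cuts is at most $\ell$ times the number of branchings of best-bound branch-and-bound under that rule (Theorem~\ref{theo:upper}).
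\item \emph{A lower bound for all methods.} Some instances require $\ell\,2^{\ell-1}$ cuts in every strong sequence, whatever the normalization, the indices, and the tie-breaking (Theorem~\ref{theo:lower}).
\item \emph{Independence from the LP solver.} If the continuous relaxation has a unique optimum, then with at most twice as many cuts each cut removes \emph{all} optimal solutions of the current relaxation (Theorem~\ref{theo:ties}).
\item \emph{Convex relaxations.} The bound $(\ell-1)2^\ell+1$ also holds for compact convex subsets of $[0,1]^\ell$. This answers the question of \cite{bcdj}, with the convention on ties stated above (Theorem~\ref{theo:convex}).
\end{itemize}

\subsection{Notation and preliminaries}
We measure objective values by $g:=\varphi-\min_{\cP}\varphi$, so that $g\ge0$ on $\cP$. A \emph{node} $\n$ is a pair of disjoint sets $\mathcal I_{\n,0},\mathcal I_{\n,1}\subseteq[\ell]$, and its depth is $|\n|:=|\mathcal I_{\n,0}|+|\mathcal I_{\n,1}|$. Let $\cF_\n$ be the set of points with $x_j=b$ for all $j\in\mathcal I_{\n,b}$ and $b\in\{0,1\}$. Define
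\[
\delta_\n(\bz):=\sum_{j\in\mathcal I_{\n,0}}x_j+\sum_{j\in\mathcal I_{\n,1}}(1-x_j),\qquad v_\n(\cR):=\min\{g(\bz):\bz\in\cR\cap\cF_\n\},
\]
with $\min\emptyset=\infty$. When $x_1,\dots,x_\ell\in[0,1]$, we have $0\le\delta_\n\le\ell$, and $\delta_\n$ vanishes exactly on $\cF_\n$. In particular, $\cR\cap\cF_\n$ is a face of any polyhedron $\cR\subseteq\cP$.

The root $\rt$ fixes no variable. \emph{Branching} $\n$ on a free variable $x_j$ creates the children $\n0$ and $\n1$, which also fix $x_j=0$ and $x_j=1$, respectively. Two nodes of a tree are \emph{incomparable} if neither lies in the subtree of the other. They then fix some variable to opposite values, so
\begin{equation}\label{eq:incomparable}
\delta_\n+\delta_\p\ge1\quad\text{for incomparable $\n,\p$, whenever $x_1,\dots,x_\ell\in[0,1]$.}
\end{equation}
A \emph{best-bound tree} is grown by repeatedly taking a leaf $\n$ with the smallest value $v_\n(\cP)$ and branching on a variable that is fractional at an optimal vertex of $\cP\cap\cF_\n$. In any tree $\cT$, branched nodes have depth less than $\ell$, and at most $2^k$ of them have depth $k$. Hence
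\begin{equation}\label{eq:weight}
W(\cT):=\sum_{\n\in\cT\text{ branched}}(|\n|+1)\ \le\ \sum_{k=0}^{\ell-1}(k+1)2^k=(\ell-1)2^\ell+1.
\end{equation}
Equivalently, $W(\cT)$ is the sum over all nodes $\n$ of the number of branched nodes in the subtree of $\n$, where the subtree includes $\n$.

\subsection{Organization of the paper}
Section~\ref{sec:cuts} describes the cuts. Section~\ref{sec:main} presents the algorithm and the two bounds, and Section~\ref{sec:further} treats arbitrary tie-breaking and convex sets. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the results and the questions that remain. All proofs are in Appendix~\ref{apx:proofs}.

\section{Lifted objective cuts}\label{sec:cuts}
For a node $\n$, a \emph{level} $\lambda\in(0,\infty]$, and $M\ge0$, consider the inequality
\begin{equation}\label{eq:cut}
\frac{g(\bz)}{\lambda}+M\,\delta_\n(\bz)\ \ge\ 1,
\end{equation}
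where $g/\infty:=0$. We call it a cut \emph{at} $\n$. On $\cF_\n$ it reads $g\ge\lambda$, and for $\lambda=\infty$ it excludes $\cF_\n$ altogether. Increasing $M$ weakens the cut away from $\cF_\n$ without changing it on $\cF_\n$.

\begin{prop}\label{prop:cut}
Let $\cR\subseteq\cP$ be a polyhedron, let $\n$ be branched on $x_j$, and suppose that $\lambda:=\min\{v_{\n0}(\cR),v_{\n1}(\cR)\}>0$. Then there is an $\overline M$ such that \eqref{eq:cut} is a lift-and-project cut for $\cR$ with index $j$ for every $M\ge\overline M$. Such an $\overline M$ is obtained from dual solutions or Farkas certificates of the two LPs that define $\lambda$.
\end{prop}

\begin{rema}[Relation to prior work]
Proposition~\ref{prop:cut} is not new. Inequalities of this shape, and the merging of two children into their parent, appear in \cite{nw} and underlie the simulations in \cite{dash,bcdj}. At depth $\ell$ the inequality has the form of an integer L-shaped cut \cite{ll}. What we add is a choice of $M$ and an order of the cuts under which the sequence is both strong and short.
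\end{rema}

\section{Proposed approach: tree-guided disjunctive Benders decomposition}\label{sec:main}

\subsection{The algorithm}
Algorithm~\ref{algo} keeps one relaxation $\cR$ and a tree $\cT$ that records the variables chosen so far. Each iteration moves down the tree for as long as fixing a variable preserves the optimal value $L$ of $\cR$. This descent is the tie-breaking rule. It ends either at an integral optimal vertex or at a node whose two children both have values above $L$. In the second case one cut is added at that node.

\begin{algorithm}[t]
\caption{Tree-guided disjunctive BD for mixed-binary linear programs}\label{algo}
\begin{algorithmic}[1]
\State $\cR\gets\cP$; $\cT\gets\{\rt\}$
\While{$\cR\ne\emptyset$}
  \State $L\gets\min_{\cR}g$; $\n\gets\rt$
  \Loop
    \If{$\n$ is a leaf of $\cT$}
      \State $\bz^\n\gets$ an optimal vertex of $\cR\cap\cF_\n$
      \If{$\bz^\n$ is integral} \Return $\bz^\n$
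      \EndIf
      \State (Disjunction selection) Branch $\n$ on any $x_j$, $j\in[\ell]$, that is fractional at $\bz^\n$
    \EndIf
    \If{$v_{\n b}(\cR)=L$ for some $b\in\{0,1\}$} $\n\gets\n b$
    \Else\ \texttt{break}
    \EndIf
  \EndLoop
  \State $\lambda\gets\min\{v_{\n0}(\cR),v_{\n1}(\cR)\}$; $\overline M\gets$ any number with the property in Proposition~\ref{prop:cut}
  \State $M\gets\max\big(\{\overline M,1\}\cup\{1/\delta_\n(\bz^\an):\an\text{ is a proper ancestor of }\n\}\big)$\label{line:M}
  \State Add \eqref{eq:cut} to $\cR$
\EndWhile
\State \Return \texttt{infeasible}
\end{algorithmic}
\end{algorithm}

Line~\ref{line:M} is well defined because $\n$ fixes a variable that is fractional at $\bz^\an$. It weakens the cut on purpose, so that the points $\bz^\an$ satisfy it. As a result, a cut deep in the tree cannot raise the value of an ancestor by a small, data-dependent amount. Every level that occurs is then a bound that branch-and-bound itself would compute.

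\begin{theo}\label{theo:upper}
Under Assumption~\ref{assum}, Algorithm~\ref{algo} returns an optimal solution of \eqref{prob:br} or correctly reports infeasibility. Its final tree $\cT$ is a best-bound tree, and its cuts form a strong sequence of at most
\[
W(\cT)\ \le\ (\ell-1)2^\ell+1
\]
lift-and-project cuts.
\end{theo}

In particular, one cut solves each of Examples~\ref{exam:deep} and~\ref{exam:ties}.

\begin{rema}[Use of the \textsc{typicalOracle}]
An iteration solves $O(\ell)$ LPs, each of which minimizes $\varphi$ over $\cP$ subject to explicit linear constraints. Each is solved by BD with a continuous master. An optimal vertex of the last master that lies in $\cP$ is an optimal vertex of the LP, and inequalities derived from the dual of that master remain valid for $\cR$. The subproblems are never modified and can be solved separately.
\end{rema}

\subsection{A lower bound}
If the cuts need not remove optimal solutions, then $2^\ell-1$ of them close the integrality gap: apply Proposition~\ref{prop:cut} once at every branched node of a complete tree, children first. The extra factor of order $\ell$ in Theorem~\ref{theo:upper} is nevertheless unavoidable.

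\begin{theo}\label{theo:lower}
For every $\ell\ge1$ there is a feasible instance of \eqref{prob:br} with rational data, $\mathcal X_{LP}=[0,1]^\ell$, and $N=1$ with the following property. Every strong sequence of lift-and-project cuts that raises the LP value to the optimal value has at least $\ell\,2^{\ell-1}$ cuts. This remains true if each cut is only required to remove some point of $\cP$ whose objective value is at most the current LP value.
\end{theo}

The last sentence covers methods that add several cuts, of any rank, violated by the same iterate. The instance has a cluster of $\ell$ fractional points near each vertex of the cube with an even number of ones. Each cluster needs $\ell$ cuts, and little progress can be made on it before the LP value comes close to its objective value.

\begin{coro}
Over all instances with $\ell$ binary variables, the worst-case length of a shortest strong sequence of lift-and-project cuts that solves \eqref{prob:br} lies between $\ell\,2^{\ell-1}$ and $(\ell-1)2^\ell+1$.
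\end{coro}

\section{Further improvements}\label{sec:further}

\subsection{Arbitrary tie-breaking}
Cuts at the root are parallel to the objective, so Algorithm~\ref{algo} creates ties even when the instance has none. The bound does not depend on exploiting these ties. If the root cut is lowered slightly and tilted toward a node $\n$, all optimal solutions move close to $\cF_\n$, where the cut at $\n$ removes them.

\begin{theo}\label{theo:ties}
Suppose that Assumption~\ref{assum} holds and that $\varphi$ has a unique minimizer over $\cP$. Then Algorithm~\ref{algo} can be modified to produce a sequence of at most $2W(\cT)$ lift-and-project cuts, each of which is violated by every optimal solution of the current relaxation. The final relaxation is empty or has the returned integral solution as an optimal vertex.
\end{theo}

\subsection{Convex relaxations}
The proof of Theorem~\ref{theo:upper} uses polyhedrality through Proposition~\ref{prop:cut}. On a curved set, a bound that is tight on a face may have no finite lifting coefficient. We overcome this by working at levels slightly below the node values, chosen from the last level backward.

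\begin{theo}\label{theo:convex}
Let $\cK\subseteq[0,1]^\ell\times\mathbb R^d$ be nonempty, compact, and convex, let $\varphi$ be linear, and let $\gamma\in\mathbb R$ be such that $\varphi\ge\gamma$ at every integral point of $\cK$. Suppose that at least one of the following holds:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $d=0$;
\item $\cK$ is a polytope;
\item $\varphi>\gamma$ at every integral point of $\cK$.
\end{enumerate}
Then there is a strong sequence of at most $(\ell-1)2^\ell+1$ lift-and-project cuts, starting from $\cK$, after which $\varphi\ge\gamma$ is valid.
\end{theo}

\begin{rema}
Case (a) is the setting of the question in \cite{bcdj}. In cases (a) and (b) one may take $\gamma$ to be the optimal value, and the final set then has an integral optimal solution. Case (c) shows that a mixed-binary convex program is solved to any accuracy $\epsilon>0$ by a number of cuts that is independent of $\epsilon$. If $\cK$ has no integral point, taking $\gamma>\max_\cK\varphi$ empties the set. Unlike Algorithm~\ref{algo}, the construction looks ahead to the whole tree.
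\end{rema}

\section{Discussion}\label{sec:discussion}
Theorem~\ref{theo:upper} applies to the same problems as \cite[Theorem 2]{fsb}, with the same oracle and the same class of disjunctions. It replaces finiteness by a bound of optimal order, and it needs no normalization constraint. The examples show that this cannot be achieved by a sharper analysis of the algorithm in \cite{fsb}.

Bhardwaj and Narayanan \cite[Theorem 1.7]{bn} give a strong sequence of $O_p(G+1)$ split cuts for $p$ general integer variables, where $G$ is the rounded integrality gap. Their objective must be integral and involve only the integer variables, which excludes the variables $t_i$ of a Benders reformulation. For pure integer programs they also convert a sequence of $k$ split cuts into a strong one with at most $1+G(k+1)$ cuts. Like ours, their algorithm imposes a bound on the objective and then clears the corresponding level. It visits every integer level in the gap, whereas Algorithm~\ref{algo} visits only node values. This is what removes the dependence on $G$ in the mixed-binary case. Their results cover general integer variables and control encoding lengths, and ours do neither.

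Our results concern the number of cuts in exact arithmetic. Algorithm~\ref{algo} solves the node LPs of its tree, so we do not claim that it is faster than branch-and-bound. The lower bound applies to cuts in the master space that are derived from a single variable. It does not cover general splits, which include the strengthened cuts of \cite[Section 4]{fsb}, or multi-term disjunctions. The subproblem of the lower-bound instance has size exponential in $\ell$.

\section{Conclusions}\label{sec:conclusion}
We have shown that disjunctive BD with a continuous master needs $\Theta(\ell\,2^\ell)$ lift-and-project cuts in the worst case, regardless of the continuous part of the problem. Requiring each cut to remove a current optimal solution costs a factor of order $\ell$ in the worst case, and no more. It remains open to close the factor of two between the bounds, and to obtain bounds independent of the integrality gap for general integer variables.

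\appendix
\section{Omitted proofs}\label{apx:proofs}

\subsection{Proof of Proposition \ref{prop:cut}}
For $b\in\{0,1\}$, write $v_{\n b}(\cR)=\min\{g(\bz):\bz\in\cR,\ \delta_{\n b}(\bz)\le0\}$. If this LP is feasible, then $\lambda<\infty$, and an optimal multiplier $\mu\ge0$ of its last constraint gives $g+\mu\delta_{\n b}\ge\lambda$ on $\cR$. In that case set $M_b:=\mu/\lambda$. If the LP is infeasible, Farkas' lemma gives $M_b\ge0$ with $M_b\delta_{\n b}\ge1$ on $\cR$. Since $g\ge0$, in both cases $g/\lambda+M_b\delta_{\n b}\ge1$ holds on $\cR$. On $\cR\cap\{x_j=b\}$ we have $\delta_{\n b}=\delta_\n\ge0$. Hence $\overline M:=\max\{M_0,M_1\}$ has the required property. \qed

\subsection{Proof of Theorem \ref{theo:upper}}\label{proof:upper}
\paragraph{Step 1: the sequence is strong.}
The value $L$ never decreases, and the current node of a descent always satisfies $v_\n(\cR)=L$. When a cut is added, both children have larger values, so $\lambda>L\ge0$ and Proposition~\ref{prop:cut} applies. An optimal vertex of the face $\cR\cap\cF_\n$ is an optimal vertex of $\cR$, and it violates the cut because $L/\lambda<1$. No cut removes an integral point. Therefore a returned point is optimal for \eqref{prob:br}, and $\cR=\emptyset$ proves infeasibility.

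\paragraph{Step 2: the leaves are untouched.}
Let $\p$ be a leaf of the current tree. Every cut so far was added at a branched node $\n$, which is either a proper ancestor of $\p$ or incomparable with it. In the first case, the variable that is the index of the cut is fixed on $\cF_\p$, so the cut removed no point of $\cF_\p$. In the second case, the cut holds on $\cP\cap\cF_\p$ by \eqref{eq:incomparable} and $M\ge1$. Thus $\cR\cap\cF_\p=\cP\cap\cF_\p$.

It follows that a leaf reached by the descent has the smallest value over $\cP$ among all leaves, so $\cT$ is a best-bound tree. For any node $\n$ of the current tree, define
\[
\beta_\n:=\min\{v_\p(\cP):\p\text{ is a leaf in the subtree of }\n\}.
\]
Then $v_\n(\cR)\le\beta_\n$, and $\beta_\n$ changes only when a node in the subtree of $\n$ is branched.

\paragraph{Step 3: the stored points.}
Let $\p$ be a branched node. Then $\bz^\p\in\cP\cap\cF_\p$, and $g(\bz^\p)\le L$ from the moment $\p$ is branched. Moreover, $\bz^\p$ satisfies every cut added at a node $\n$ other than $\p$ and its ancestors. If $\n$ is a proper descendant of $\p$, this follows from Line~\ref{line:M}. If $\n$ is incomparable with $\p$, it follows from \eqref{eq:incomparable} and $M\ge1$.

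\paragraph{Step 4: a cut at $\n$ has level $\beta_\n$ at the time it is added.}
We use induction on the cuts. Consider the moment just before a cut is added at $\n$, and let $\p$ be a child of $\n$, so that $v_\p(\cR)>L$. It suffices to show that $v_\p(\cR)=\beta_\p$. This follows from Step 2 if $\p$ is a leaf or $v_\p(\cR)=\infty$.

Otherwise, let $\bw$ minimize $g$ over $\cR\cap\cF_\p$. Let $\lambda'$ be the largest level of a cut added at $\p$, with $\lambda':=0$ if there is none. Since $\bw$ satisfies the cuts at $\p$,
\[
g(\bz^\p)\ \le\ \max\{L,\lambda'\}\ \le\ g(\bw).
\]
Hence the segment from $\bz^\p$ to $\bw$ contains a point $\bw'\in\cP\cap\cF_\p$ with $g(\bw')=\max\{L,\lambda'\}$. We check that $\bw'\in\cR$.
\begin{itemize}
\item The cuts at $\p$ hold at $\bw'$ because $g(\bw')\ge\lambda'$.
\item The cuts at $\n$ and its ancestors have levels at most $L$, because $v_\n(\cR)=L$. So they hold at $\bw'$.
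\item Every other cut holds at $\bw$ and, by Step 3, at $\bz^\p$. So it holds at $\bw'$.
\end{itemize}
Thus $v_\p(\cR)=\max\{L,\lambda'\}$, and $v_\p(\cR)>L$ forces $v_\p(\cR)=\lambda'>L$.

By induction, $\lambda'=\beta_\p$ held when the cut of level $\lambda'$ was added at $\p$. Since then the value of $\p$ has been at least $\lambda'$, while the LP value has been at most $L<\lambda'$. So no descent has entered $\p$, and $\beta_\p$ is still $\lambda'$. This completes the induction.

\paragraph{Step 5: counting.}
Consider two consecutive cuts at the same node $\n$, with levels $\lambda_1$ and $\lambda_2$. Just before the second is added, $\lambda_1\le v_\n(\cR)=L<\lambda_2$. By Step 4, $\beta_\n$ changed between the two cuts, so a proper descendant of $\n$ was branched between them. Charging the first cut at $\n$ to $\n$ itself, we see that the number of cuts at $\n$ is at most the number of branched nodes in its subtree. Summing over $\n$ gives at most $W(\cT)$ cuts, and \eqref{eq:weight} applies. Every iteration that does not return adds a cut, and each is finite by Assumption~\ref{assum}(ii). Hence the algorithm terminates. \qed

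\subsection{Proof of Theorem \ref{theo:lower}}
\paragraph{The instance.}
Let $m:=2^{\ell-1}$, $\kappa:=1/(2\ell m)$, and $\eta:=\kappa/(8m^2)$. Let $\bu^1,\dots,\bu^m$ be the vertices of $[0,1]^\ell$ with an even number of ones. For $s\in[m]$ and $i\in[\ell]$, obtain $\bq^{s,i}$ from $\bu^s$ by moving its $i$th coordinate by $\eta$ toward $1/2$. Let $\boldsymbol c=\boldsymbol 0$ and
\[
\cP:=\operatorname{conv}\Big(\{(\bu,0):\bu\in\{0,1\}^\ell\}\cup\{(\bq^{s,i},-s):s\in[m],\ i\in[\ell]\}\Big)+\{(\boldsymbol 0,t):t\ge0\}.
\]
This is the epigraph of the value function $f$ of an LP whose variables are the weights of the convex combination. We have $-m\le f\le0$ on the cube, so this LP has a feasible dual. Also $f=0$ on $\{0,1\}^\ell$, so the optimal value of \eqref{prob:br} is $0$.

Take a sequence of $K$ cuts that raises the LP value to $0$ and meets the weaker requirement of the theorem. Each cut holds at every point $(\bu,t)$ with $\bu\in\{0,1\}^\ell$ and $t\ge0$, and it removes a point of $\cP$. Hence the $k$th cut can be written as $t\ge-b_k(\bx)$, where $b_k$ is affine and nonnegative on the cube. Let $j_k$ be its index, and set
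\[
D_k:=\min\{-f,b_1,\dots,b_k\},\qquad \Delta_k:=\max_{[0,1]^\ell}D_k,\qquad a_k(s):=\min_{i\in[\ell]}D_k(\bq^{s,i}).
\]
After $k$ cuts the relaxation is the epigraph of $-D_k$, and its value is $-\Delta_k$. The two conditions on the $k$th cut imply the following.
\begin{enumerate}[label=(\Alph*)]
\item At points of the cube with $x_{j_k}\in\{0,1\}$, we have $b_k\ge D_{k-1}$, and hence $D_k=D_{k-1}$.
\item Some $\bar\bx$ in the cube has $b_k(\bar\bx)<m$ and $-f(\bar\bx)\ge\Delta_{k-1}$.
\end{enumerate}
For (B), take a removed point $(\bar\bx,\bar t)\in\cP$ with $-\bar t\ge\Delta_{k-1}$, and note that $b_k(\bar\bx)<-\bar t\le-f(\bar\bx)\le m$.

\paragraph{Early cuts make little progress.}
We claim that, for all $s\in[m]$ and $k\in[K]$,
\begin{equation}\label{eq:erosion}
\Delta_{k-1}\ge s+\tfrac12\quad\Longrightarrow\quad a_k(s)\ge a_{k-1}(s)-\kappa.
\end{equation}
Write $j:=j_k$ and $a:=a_{k-1}(s)\in[0,m]$, and suppose that $a_k(s)<a-\kappa$. By (A), $b_k(\bq^{s,i})\ge a$ for $i\ne j$. Therefore $b_k(\bq^{s,j})<a-\kappa$. On the cube, use the affine coordinates $y_i:=|x_i-u^s_i|$, and write
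\[
b_k=\alpha_0+\sum_{i\in[\ell]}\alpha_iy_i,\qquad Y:=\sum_{i\ne j}y_i.
\]
Nonnegativity of $b_k$ gives $\alpha_0\ge0$ and $\alpha_0+\alpha_j\ge0$. Since $\eta a\le\kappa/2$,
\[
(1-\eta)\alpha_0\ \le\ \alpha_0+\eta\alpha_j\ <\ a-\kappa\ \le\ (1-\eta)(a-\kappa/2).
\]
So $\alpha_0<a-\kappa/2$. For $i\ne j$, the inequality $\alpha_0+\eta\alpha_i\ge a$ now gives $\alpha_i>\kappa/(2\eta)=4m^2$. As $\alpha_0+\alpha_jy_j\ge0$, we obtain $b_k\ge4m^2Y$ on the cube. The point in (B) thus has $Y(\bar\bx)<1/(4m)$.

On the other hand, $-f\le s+2mY$ on the cube. It suffices to verify $-t\le s+2mY$ at the points that generate $\cP$. This is clear at $(\bu,0)$ and at $(\bq^{s,i},-s)$. For $s'\ne s$, the vertices $\bu^{s'}$ and $\bu^s$ differ in at least two coordinates, one of which is not $j$. Hence $Y(\bq^{s',i})\ge1-\eta\ge1/2$, and $2mY(\bq^{s',i})\ge m\ge s'$.

Combining these bounds gives $\Delta_{k-1}\le-f(\bar\bx)<s+1/2$, which proves \eqref{eq:erosion}.

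\paragraph{Counting.}
We may assume that $K\le\ell m$. For $s=0,\dots,m$, let $k_s$ be the smallest $k$ with $\Delta_k<s+1/2$. It exists because $\Delta_K=0$, and $k_m\le\dots\le k_0\le K$. Fix $s\in[m]$. We have $a_0(s)\ge s$, and \eqref{eq:erosion} applies to each of the first $k_s$ cuts. Hence
\[
a_{k_s}(s)\ \ge\ s-\ell m\kappa\ =\ s-\tfrac12\ >\ \Delta_{k_{s-1}}.
\]
So for every $i\in[\ell]$, the value $D_k(\bq^{s,i})$ decreases at some $k$ with $k_s<k\le k_{s-1}$. The only fractional coordinate of $\bq^{s,i}$ is the $i$th, so (A) forces $j_k=i$ for this $k$. These $\ell$ cuts are therefore distinct, and $k_{s-1}-k_s\ge\ell$. Summing over $s$ gives $K\ge\ell m$. \qed

\subsection{Proof of Theorem \ref{theo:ties}}
If the minimizer $\bz^\rt$ over $\cP$ is integral, no cut is needed. Otherwise both children of the root have positive values. So the first cut of Algorithm~\ref{algo} is at the root, and $L>0$ in all later iterations.

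\paragraph{Removing the dependence on root cuts.}
In a later iteration, let $\cR^-$ be the intersection of $\cP$ with the cuts at nodes other than the root, and let $\lambda_\rt$ be the level of the latest root cut. Then $\cR=\cR^-\cap\{g\ge\lambda_\rt\}$. Increasing $t_1$ preserves membership in $\cR^-$, so
\[
v_\p(\cR)=\max\{\lambda_\rt,v_\p(\cR^-)\}\quad\text{for every node }\p.
\]
By Step 3 of Appendix~\ref{proof:upper}, $\bz^\rt\in\cR^-$, and hence $L=\lambda_\rt$. It follows that $v_\p(\cR)=v_\p(\cR^-)$ whenever $v_\p(\cR)>L$. We may therefore run Algorithm~\ref{algo} with $\overline M$ obtained by applying Proposition~\ref{prop:cut} to $\cR^-$. Every cut is then a lift-and-project cut for the set $\cR^-$ of its iteration, where $\cR^-=\cP$ in the first iteration.

\paragraph{The modified sequence.}
Let $H_1,\dots,H_K$ be the cuts of this run that are not at the root. Let $H_k$ have parameters $\n_k,\lambda_k,M_k$ and be added at LP value $L_k$, so that $0<L_k<\lambda_k$. Choose $\epsilon_k\in(0,L_k)$ such that
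\begin{equation}\label{eq:eps}
\frac{L_k}{\lambda_k}+\frac{M_k\,\ell\,\epsilon_k}{L_k}<1,\qquad\text{and}\qquad\epsilon_k<\frac{\epsilon_{k-1}}2\ \text{ if }k\ge2.
\end{equation}
Let $G_k$ be the inequality
\[
g(\bz)\ \ge\ L_k-\epsilon_k+\frac{\epsilon_k}{2\ell}\,\delta_{\n_k}(\bz).
\]
On $\cP$, its right-hand side lies in $J_k:=[L_k-\epsilon_k,\,L_k-\epsilon_k/2]$. These intervals consist of positive numbers, and each lies strictly above the preceding one.

The modified sequence is $G_1,H_1,\dots,G_K,H_K$, followed by the last root cut of the run. It has $2K+1\le2W(\cT)$ members. Each $G_k$ is implied on $\cP$ by the root cut $g\ge L_k$, which was derived using at most the cuts $H_1,\dots,H_{k-1}$. Hence every member is a lift-and-project cut for the set left by its predecessors. The last root cut implies all the $G_k$ and all earlier root cuts, so the final set is that of Algorithm~\ref{algo}.

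\paragraph{Every optimal solution is removed.}
The first member of the sequence removes the only point of $\cP$ with $g=0$. After $H_k$ has been added, increase $t_1$ in $\bz^\rt$ until $g=\max J_k$. The resulting point is feasible, so all optimal solutions have $g\le\max J_k$. They violate the next member, which is $G_{k+1}$ or a root cut of level at least $L_k$.

Now consider the set just before $H_k$ is added. In the original run there is a point $\hat\bz\in\cP\cap\cF_{\n_k}$ that has $g(\hat\bz)=L_k$ and satisfies $H_1,\dots,H_{k-1}$. Put $\theta:=\epsilon_k/L_k$ and $\bw:=(1-\theta)\hat\bz+\theta\bz^\rt$. Then $\bw$ satisfies $H_1,\dots,H_{k-1}$, and
\[
g(\bw)=L_k-\epsilon_k,\qquad\delta_{\n_k}(\bw)\le\theta\ell.
\]
Increase $t_1$ in $\bw$ until $G_k$ is tight. The resulting point has $g\in J_k$, so it also satisfies $G_1,\dots,G_{k-1}$ and is feasible. Every optimal solution satisfies $G_k$ and has no larger value of $g$. It therefore has $\delta_{\n_k}\le\theta\ell$ and $g\le L_k$. By \eqref{eq:eps}, it violates $H_k$. \qed

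\subsection{Proof of Theorem \ref{theo:convex}}
Let $g:=\varphi-\min_\cK\varphi$, and shift $\gamma$ accordingly. We may assume that $\gamma>0$. For $\lambda>0$ and a compact convex set $\cQ\subseteq\cK$, say that a node $\n$ is \emph{$\lambda$-certified on $\cQ$} if $g+M\delta_\n\ge\lambda$ holds on $\cQ$ for some $M\ge0$. This property passes to subsets of $\cQ$ and to smaller $\lambda$. We use three facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $v_\n(\cQ)>\lambda$, then $\n$ is $\lambda$-certified on $\cQ$. Indeed, the compact set $\cQ\cap\{g\le\lambda\}$ misses $\cF_\n$, so $\delta_\n\ge\eta$ on it for some $\eta>0$. Take $M=\lambda/\eta$.
\item If both children of $\n$ are $\lambda$-certified on $\cQ$, then $g+M\delta_\n\ge\lambda$ is a lift-and-project cut for $\cQ$ for all large $M$. This follows as in the proof of Proposition~\ref{prop:cut}.
\item Every node $\n$ of depth $\ell$ is $\gamma$-certified on $\cK$. If $\cK\cap\cF_\n=\emptyset$ or (c) holds, this follows from (F1). Otherwise, under (b) it follows from LP duality. Under (a), $\cF_\n$ is a single point $\bu$ with $g(\bu)\ge\gamma$, and $g\ge g(\bu)-\|\nabla g\|_\infty\delta_\n$ on the cube.
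\end{enumerate}

\paragraph{The tree.}
Write $\zeta_\n:=v_\n(\cK)$. Starting from the root, branch every node that is not $\gamma$-certified on $\cK$. The root is such a node. By (F1) and (F3), every such node has $\zeta_\n\le\gamma$ and depth less than $\ell$. If $\zeta_\n<\gamma$, choose a minimizer $\bz^\n$ of $g$ over $\cK\cap\cF_\n$. It is not integral, and we branch on one of its fractional variables. If $\zeta_\n=\gamma$, branch on any free variable. Let $\cT$ be the resulting tree.

Let $0=L_0<\dots<L_\rho=\gamma$ be the distinct members of $\{\zeta_\n:\n\text{ branched}\}\cup\{\gamma\}$. Set $\Lambda_0:=0$ and $\Lambda_{\rho+1}:=\gamma$. For $s\in[\rho]$, a number $\Lambda_s\in(L_{s-1},L_s)$ will be fixed below. For $\n\in\cT$ and $0\le s\le\rho$, define
\begin{align*}
\cS_\n&:=\{s':\zeta_\p=L_{s'}\text{ for some branched node $\p$ in the subtree of }\n\},\\
\lambda(\n,s)&:=\min\{\Lambda_{s'}:s'>s,\ s'\in\cS_\n\cup\{\rho+1\}\}.
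\end{align*}

\paragraph{The schedule.}
The sequence consists of phases $s=0,\dots,\rho$. Phase $s$ visits the nodes with $s\in\cS_\n$, children before parents. Since $\zeta$ does not decrease down the tree, the first visit to a branched node $\n$ occurs in the phase with $L_s=\zeta_\n$.

At a visit to $\n$ in phase $s$, let $\cR$ be the current set. Let $\cK_\n\supseteq\cR$ be the intersection of $\cK$ with the cuts added so far at proper descendants of $\n$. Put $\cQ:=\cK_\n$ at the first visit to $\n$, and $\cQ:=\cR$ at later visits. If $\n$ is $\lambda(\n,s)$-certified on $\cQ$, do nothing. Otherwise add the cut
\begin{equation}\label{eq:convexcut}
g+M\delta_\n\ge\lambda(\n,s),
\end{equation}
with $M$ so large that \eqref{eq:convexcut} is a lift-and-project cut for $\cQ$ and
\begin{equation}\label{eq:steep}
M\ge2\gamma,\qquad M\delta_\n(\bz^\an)\ge\gamma\ \text{ for every proper ancestor $\an$ of $\n$ with }\zeta_\an<\gamma.
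\end{equation}
After the visit, $\n$ is $\lambda(\n,s)$-certified on the intersection of $\cQ$ with the new cut, if there is one. By \eqref{eq:steep}, we always have $\bz^\rt\in\cK_\n$, and $\bz^\n\in\cK_\n$ if $\zeta_\n<\gamma$.

\paragraph{The schedule is well defined.}
We use induction on the visits. Each child $\p$ of $\n$ has $\cS_\p\subseteq\cS_\n$, so $\lambda(\n,s)\le\lambda(\p,s)$. By (F2), it suffices to show that $\p$ is $\lambda(\p,s)$-certified on $\cQ$.
\begin{itemize}
\item If $\p$ is a leaf, it is $\gamma$-certified on $\cK$.
\item If $\p$ is branched and $\zeta_\p=L_{s'}$ with $s'>s$, then $\lambda(\p,s)=\Lambda_{s'}<\zeta_\p$, and (F1) applies to $\cK$.
\item Otherwise $\p$ was last visited in some phase $s_0\le s$, and $\lambda(\p,s_0)=\lambda(\p,s)$. The set on which that visit left $\p$ certified contains $\cR$. If the present visit is the first to $\n$, then $\zeta_\p=L_s$, so that visit was the first to $\p$, and the set contains $\cK_\n$.
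\end{itemize}

\paragraph{Choosing the numbers $\Lambda_s$.}
If $\n$ is first visited in phase $s$, then all earlier visits to its descendants are first visits in the same phase. Hence the sets $\cK_\n$ and the cuts at the first visits of phase $s$ can be fixed knowing only $\Lambda_{s+1},\dots,\Lambda_{\rho+1}$. We choose $\Lambda_\rho,\dots,\Lambda_1$ in this order, fixing $\Lambda_s$ after these cuts.

Suppose that $s\ge1$ and that a cut is added at the first visit to $\n$, in phase $s$. We claim that for every $\Lambda<L_s$ close enough to $L_s$, some point of $\cK_\n$ with $g=\Lambda$ violates this cut.

If $s<\rho$, then $g(\bz^\n)=L_s<\lambda(\n,s)$, so $\bz^\n$ violates the cut. Since $g(\bz^\rt)=0<L_s$, the points close to $\bz^\n$ on the segment from $\bz^\n$ to $\bz^\rt$ prove the claim.

If $s=\rho$, then $\lambda(\n,s)=\zeta_\n=\gamma$, and $\n$ is not $\gamma$-certified on $\cK_\n$. So for each integer $i\ge1$ there is a $\bw^i\in\cK_\n$ with $g(\bw^i)+i\,\delta_\n(\bw^i)<\gamma$. A limit point $\bw^*$ lies in $\cK_\n\cap\cF_\n$ and has $g(\bw^*)\le\gamma$, hence $g(\bw^*)=\gamma$. Fix $i\ge M$. The cut is tight at $\bw^*$ and violated at $\bw^i$, so it is violated on the half-open segment $[\bw^i,\bw^*)$. On this segment $g$ takes every value in $[g(\bw^i),\gamma)$, which proves the claim.

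Phase $s$ has finitely many first visits. We fix $\Lambda_s\in(L_{s-1},L_s)$ so that the claim holds with $\Lambda=\Lambda_s$ for all of them.

\paragraph{The sequence is strong.}
Suppose that a cut is added at $\n$ in phase $s$. Then $g\ge\Lambda_s$ on $\cR$. This is clear for $s=0$. For $s\ge1$, both $s-1$ and $s$ belong to $\cS_\rt$, so phase $s-1$ left the root $\Lambda_s$-certified.

We first find a point $\bw\in\cK_\n$ that has $g(\bw)=\Lambda_s$ and violates the cut. At a first visit, take $\bw=\bz^\n$ if $s=0$, and use the claim if $s\ge1$. At a later visit, $g(\bz^\n)\le L_{s-1}<\Lambda_s$. Since $\n$ is not $\lambda(\n,s)$-certified on $\cR$, (F1) shows that $\cR\cap\cF_\n$ contains a point, at which $g\ge\Lambda_s$. The segment from $\bz^\n$ to this point contains a $\bw\in\cK_\n\cap\cF_\n$ with $g(\bw)=\Lambda_s<\lambda(\n,s)$, as required.

Next, $\bw\in\cR$, for the following reasons.
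\begin{itemize}
\item The cuts at proper descendants of $\n$ hold because $\bw\in\cK_\n$.
\item Let $\an$ be $\n$ or an ancestor of $\n$. The cuts already added at $\an$ come from phases $s_0<s$. Since $s\in\cS_\an$, their right-hand sides satisfy $\lambda(\an,s_0)\le\Lambda_s=g(\bw)$.
\item Since $\bw$ violates \eqref{eq:convexcut} and $M\ge2\gamma$, we have $\delta_\n(\bw)<1/2$. By \eqref{eq:incomparable}, $\delta_\p(\bw)>1/2$ for every $\p$ incomparable with $\n$. The cuts at such nodes then hold by \eqref{eq:steep}.
\end{itemize}
Thus $\bw$ minimizes $g$ over $\cR$ and violates the cut. The minimizers form a compact face of $\cR$, so some extreme point of this face, and hence of $\cR$, also violates the cut.

\paragraph{Conclusion.}
At the last visit to the root, $\lambda(\rt,s)=\Lambda_{\rho+1}=\gamma$, so $g\ge\gamma$ holds on the final set. A node $\n$ receives at most $|\cS_\n|$ cuts, which is at most the number of branched nodes in its subtree. The total is therefore at most $W(\cT)\le(\ell-1)2^\ell+1$. \qed

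\end{document}
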